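# Stability Times Information Controls the Second Moment and the Tails of the Generalization Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang and Mao (2023) bounded the expected generalization error of a stable algorithm by its stability parameter times a conditional mutual information (CMI) term built from neighboring hypotheses. We show that such a product also controls the error of a single run. For a $\beta$-uniformly stable algorithm with loss in $[0,1]$, the second moment of the error is $O((1+\beta^2I)/n)$, where $I$ is the CMI of their hypothesis matrix. This removes the additive $\beta^2$ from earlier bounds. With probability $1-\delta$, the error is
$$O\Big(\sqrt{\log(1/\delta)/n}+\min\{1,\beta\log(1/\delta)\}\sqrt{\tau/n}\Big),$$
where $\tau\le n\log2$ measures the information in $O(n/\delta)$ retrained hypotheses. Both bounds are optimal up to universal constants. We also show that the product bound stated by Wang and Mao for input-output mutual information is false, and we give a valid substitute.

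## 1 Introduction

Information and stability give two explanations of generalization. An algorithm that reveals $I$ nats about a sample of size $n$ has generalization error of order at most $\sqrt{(I+1)/n}$. Here $I$ may be the input-output mutual information (IOMI) [18, 24] or the conditional mutual information (CMI) [19]. A $\beta$-uniformly stable algorithm [1] has error with second moment $O(\beta^2+1/n)$ [7]. Building on [8, 2], Nguyen-Cung and Nguyen [15] proved the tail bound
$$O\big(\beta\log(1/\delta)+\sqrt{\log(1/\delta)/n}\big),\tag{1}$$
which is optimal when only stability is assumed [5, 16].

Prompted by the failures of information bounds in convex optimization [10], Wang and Mao [21] proposed multiplying the two quantities. Let $G$ be the generalization error, and let $I$ now denote the CMI of their neighboring-hypothesis matrix. Their main CMI theorem [21, Thm. 4.1] implies
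$$|\mathbb EG|\le\beta\sqrt{2I/n}.\tag{2}$$

Inequality (2) concerns a signed mean, in which large errors can cancel. The product is lost in their second-moment bound [21, Thm. 4.4],
$$\mathbb EG^2\le4\beta^2+\frac{4\beta^2(1.5I+0.82)}n+\frac1n .\tag{3}$$
Since $I\le n\log 2$, the right side has order $\beta^2+1/n$ however small $I$ is. They left high-probability guarantees as an open direction.

We retain the product through two observations. First, $\mathbb EG^2$ is controlled by a quadratic form in the membership bits. Its coefficients have size $O(\beta^2)$ and can be read from the hypothesis matrix. Second, low information puts the membership bits within Hamming distance about $\sqrt{nI}$ of a vector on which the hypotheses do not overfit. Stability is then needed only on the coordinates where the two vectors disagree.

Our contributions are as follows.

- We prove $\mathbb EG^2\le\big(2+31\beta^2(I+\log2)\big)/n$ with the same $I$ as in (2) and (3) (Theorem 4.1). So (2) holds for the root mean square, up to a constant and the sampling error. We also obtain product bounds on all higher moments from the same matrix (Theorem 4.2).
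- Using a larger family of retrained hypotheses, we multiply the stability term of (1) by an information factor that is never more than a constant (Theorem 4.3).
- We construct algorithms that attain Theorems 4.1 and 4.3 for all stability and information budgets (Theorem 5.1). We also show that the single-index CMI terms of [21] cannot give such results.
- We disprove the IOMI product bound [21, Thm. 3.1 and Cor. 3.1] and replace it by a valid inequality (Section 3).

For example, take $\beta=n^{-1/4}$, information $\sqrt n$ and fixed confidence. The stability bound, the information bound and (3) each give $|G|=O(n^{-1/4})$. Theorems 4.1 and 4.3 give $O(n^{-1/2})$.

## 2 Preliminaries

**Notation.** Logarithms are natural, $x^+=\max\{x,0\}$, and $\|X\|_p=(\mathbb E|X|^p)^{1/p}$. We write $I^z(X;Y)$ for the mutual information under the conditional law given $Z=z$. Spaces are standard Borel and maps are measurable. Sign vectors are multiplied coordinatewise, and $s^{\oplus j}$ is $s$ with its $j$th sign flipped.

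**Generalization Error and Stability.** An algorithm maps a sample $S=(Z_i)_{i\le n}\sim\mu^n$ and an independent seed $R$ to $W=\mathcal A(S,R)$. The loss $\ell$ takes values in $[0,1]$ throughout. The generalization error is
$$G=\int\ell(W,z)\,d\mu(z)-\frac1n\sum_{i=1}^n\ell(W,Z_i).$$
As in [21], $\mathcal A$ is *$\beta$-uniformly stable* if replacing one training point changes $\ell(\mathcal A(\cdot,r),z)$ by at most $\beta$, for every seed $r$ and every $z$. We may take $\beta\le1$. We do not assume that $\mathcal A$ is symmetric or deterministic.

**Supersample and Neighboring Hypotheses.** Let $E=(X_i)$ and $E'=(X_i')$ be drawn from $\mu^n$, and let $\sigma$ be uniform on $\{\pm1\}^n$. The variables $E,E',\sigma,R$ are independent. For $s\in\{\pm1\}^n$, the $i$th point of the sample $S(s)$ is $X_i$ if $s_i=1$ and $X_i'$ otherwise. Put $W(s)=\mathcal A(S(s),R)$ and
$$S=S(\sigma),\qquad W=W(\sigma),\qquad W^j=W(\sigma^{\oplus j}),\qquad\widetilde W=(W,W^1,\dots,W^n).$$
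With $U_i=(1-\sigma_i)/2$, this is the construction of [21], whose two supersample columns are $S(\sigma)$ and $S(-\sigma)$. These columns are independent of $\sigma$. Hence so is $\widetilde W$, and the quantity in (2) and (3) is
$$I=I(E;U|\widetilde W)=I(\sigma;E,\widetilde W).$$

**Definition 2.1 (Views and their information).** A *view* is a random variable $O$ from which one tries to infer $\sigma$. With $P(s|O)=\mathbb P(\sigma=s\mid O)$, set
$$\imath_O=\log\big(2^nP(\sigma|O)\big),\qquad J(O)=2\log\mathbb Ee^{\imath_O/2}.$$
Let $\pi^{(1)}=(1,\dots,1)$, and let $\pi^{(2)},\pi^{(3)},\dots$ be fresh independent uniform sign vectors. We use three views:

a) the *matrix view* $O_{\rm mat}=(E,\widetilde W)$;

b) the *ensemble view* $O_m=\big(E,(\pi^{(r)},W(\sigma\pi^{(r)}))_{r\le m}\big)$;

c) the *full view* $O_{\rm all}=\big(E,(W(\sigma\pi))_{\pi\in\{\pm1\}^n}\big)$.

**Remark 2.1.** The ensemble consists of $W$ and $m-1$ retrainings, each with a random half of the sample replaced. The variable $\imath_O$ is the information density, and $J(O)$ is a Rényi divergence of order $3/2$. Jensen's and Markov's inequalities give
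$$I(\sigma;O)=\mathbb E\,\imath_O\le J(O)\le n\log2,\qquad\mathbb P\big(\imath_O>J(O)+2t\big)\le e^{-t}.\tag{4}$$
By data processing, $J(O_{\rm mat})$ and $J(O_m)$ are at most $J(O_{\rm all})$.

## 3 IOMI Bounds under Stability

We first explain why the neighboring hypotheses are needed. Theorem 3.1 and Corollary 3.1 of [21] assert that
$$|\mathbb EG|\le\frac{\gamma}n\sum_{i=1}^n\sqrt{2I(W;Z_i)},\tag{5}$$
with $\gamma=\gamma_1:=\sup_{i,w,z}|\ell(w,z)-\mathbb E[\ell(W^i,z)\mid W=w]|$ and with $\gamma=\beta$, respectively.

**Example 1.** Let $Z_i$ be uniform signs, $W=\frac1n\sum_iZ_i$ and $\ell(w,z)=(1-wz)/2$. Then $\beta=1/n$. Since $\mathbb E[W^i|W]=(1-1/n)W$, we have $\gamma_1=1/(2n)$. Also $\mathbb P(Z_i=1|W)=(1+W)/2$, so bounding KL divergence by $\chi^2$ divergence gives $I(W;Z_i)\le\mathbb EW^2=1/n$.

The right side of (5) is therefore at most $\sqrt2\,n^{-3/2}$, whereas $\mathbb EG=\mathbb EW^2/2=1/(2n)$. Both versions of (5) fail for $n\ge9$.

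The proof of (5) treats $W^i$ and $Z_i$ as conditionally independent given $W$, which they need not be. The CMI bound [21, Thm. 4.1] is unaffected. Under uniform stability it gives
$$|\mathbb EG|\le\frac\beta n\sum_{i=1}^n\sqrt{2I(X_i;U_i|W,W^i)}.\tag{6}$$
In Example 1, (6) forces $I(X_i;U_i|W,W^i)\ge1/8$. So the claim that this CMI is at most $I(W;Z_i)$ [21, Thm. 4.2] also fails.

Adding a sampling term does not rescue (5).

**Example 2.** Let $\mu$ be uniform on $[2n]$, and let $R\in\mathbb R^{2n}$ be standard Gaussian. Put $W_z=R_z-\beta\mathbf 1\{z\in S\}$ and $\ell(w,z)=\Phi(w_z)$, where $\Phi$ is the normal distribution function. This algorithm is $\beta$-uniformly stable, and $I(W;S)\le\mathbb E\,\mathrm{D_{KL}}(P_{W|S}\|P_R)\le n\beta^2/2$. A test point lies outside $S$ with probability at least $1/2$, so
$$\mathbb EG\ge\tfrac12\big(\tfrac12-\Phi(-\beta/\sqrt2)\big)\ge\beta/10.$$
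For $\beta=n^{-1/4}$, this is much larger than $\beta\sqrt{I(W;S)/n}+n^{-1/2}\le2n^{-1/2}$.

Both $\sum_iI(W;Z_i)$ and the standard CMI are at most $I(W;S)$ [3, 9]. Hence none of these three quantities can serve as the information factor in a general product bound. The following form of (5) does hold.

**Proposition 3.1.** *If $\mathcal A$ is $\beta$-uniformly stable, then for every finite set $\mathcal V$ of hypotheses,*
$$|\mathbb EG|\le\beta\,\mathbb P(W\notin\mathcal V)+\frac{\beta|\mathcal V|}n\sum_{i=1}^n\sqrt{2I(W;Z_i)}.$$

The proof is in Appendix B. Linear growth in $|\mathcal V|$ is necessary. In Example 1, $\mathbb EG=\beta/2$, while $O(\sqrt n)$ hypotheses carry probability at least $3/4$.

## 4 CMI Bounds under Stability

**Bounds from the Hypothesis Matrix.** Our first main result allows the stability parameter to depend on the realized hypotheses.

**Theorem 4.1.** *Let $\Delta_1,\dots,\Delta_n$ be functions of $\widetilde W$ with $\sup_z|\ell(W,z)-\ell(W^j,z)|\le\Delta_j$. Put $\bar\Delta^2=\frac1n\sum_j\Delta_j^2$. Then*
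$$\mathbb EG^2\le\frac2n+\frac{31}n\,\mathbb E\Big[\bar\Delta^2\big(I^{\widetilde W}(E;U)+\log2\big)\Big].$$
*In particular, if $\mathcal A$ is $\beta$-uniformly stable, then*
$$\mathbb EG^2\le\frac{2+31\beta^2\big(I(E;U|\widetilde W)+\log2\big)}n.\tag{7}$$

Compared with (3), the term $4\beta^2$ has disappeared, as has the symmetry assumption under which (3) is stated. At the largest possible information, (7) has the order $\beta^2+1/n$ of [7]. It has strictly smaller order whenever $I=o(n)$ and $\beta\sqrt n\to\infty$.

*Proof Sketch.* Put $D_{ij}=\ell(W,X_i)-\ell(W^j,X_i)$. Averaging over pairs of signs gives
$$\mathbb EG^2\le\frac2n+\frac2{n^2}\,\mathbb E\sum_{i\ne j}\sigma_i\sigma_j\big(D_{ij}D_{ji}+D_{ii}D_{jj}\big).\tag{8}$$
The coefficients of this quadratic form are functions of $O_{\rm mat}$. It can therefore serve as the auxiliary function in the Donsker–Varadhan inequality. Appendix C.1 gives the full proof. ∎

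The same matrix controls higher moments.

**Theorem 4.2.** *If $\mathcal A$ is $\beta$-uniformly stable, then for every even $p\ge2$,*
$$\|G\|_p\le19\sqrt{\frac{p+\min\{1,\beta p\}\,\|\imath^+_{O_{\rm mat}}\|_{p/2}}n}.$$

By (4), $\|\imath_O^+\|_{p/2}\le J(O)+p$. So for $t\ge1$, Markov's inequality gives, with probability at least $1-e^{-t}$,
$$|G|=O\Big(\sqrt{\big(t+\min\{1,\beta t\}J(O_{\rm mat})\big)/n}\Big).$$
The proof is in Appendix C.2.

**Bounds from an Ensemble.** In Theorem 4.2, stability enters through $\sqrt{\beta p}$. The ensemble view gives linear dependence.

**Theorem 4.3.** *Let $\mathcal A$ be $\beta$-uniformly stable, $t>0$ and $m\ge ne^t$. With probability at least $1-17e^{-t}$,*
$$|G|\le7\sqrt{\frac tn}+63\min\{1,\beta t\}\sqrt{\frac{\imath^+_{O_m}+t}n}.$$

*Proof Sketch.* Call a sign vector good if, taken as the membership vector, it shows little overfitting for almost all members of the ensemble. At least half of all vectors are good. So $\sigma$ differs from a good vector on a set $K$ of size $O(\sqrt{n(\imath^++t)})$. This set can be chosen symmetrically in the ensemble members, which prevents it from adapting to $W$ in particular. A stability inequality applied to the $|K|$ coordinates then gives the product. Appendix C.3 gives the full proof. ∎

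Combining the theorem with (4) gives a deterministic bound.

**Corollary 4.1.** *If moreover $J(O_m)\le\tau$, then with probability at least $1-18e^{-t}$,*
$$|G|\le117\sqrt{t/n}+63\min\{1,\beta t\}\sqrt{\tau/n}.$$

The choice $\tau=n\log2$ is always valid and recovers (1). The choice $\beta=1$ is always valid and gives the usual rate $\sqrt{(\tau+t)/n}$ of information-density bounds.

## 5 Examples and Lower Bounds

We first give a family of algorithms for which even the full view carries little information.

**Example 3.** Let $\mu$ be uniform on $[N]$, and let $\xi_1,\dots,\xi_N$ be independent signs of mean $\varepsilon\in(0,1)$. Apply randomized response [23] to the parities of the sample counts:
$$T_z(S)=\xi_z\chi_z(S),\qquad\chi_z(S)=(-1)^{\#\{i:Z_i=z\}}.$$
Let $W$ be any function of $T(S)$ and an independent seed $R_0$, so that $R=(\xi,R_0)$.

**Proposition 5.1.** *Every algorithm in Example 3 has $J(O_{\rm all})\le2n\varepsilon^2$.*

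For a $\beta$-uniformly stable algorithm of this kind, Corollary 4.1 replaces $\beta$ by $\varepsilon\beta$ in (1). The family also contains extremal algorithms.

**Theorem 5.1.** *For every $n\ge1$, $\beta\in(0,1]$ and $\tau\in[1,n]$, there are a learning problem and a $\beta$-uniformly stable algorithm with $J(O_{\rm all})\le\tau$ such that*
$$\mathbb P\Big(G\ge\tfrac1{30}\min\{1,\beta t\}\sqrt{\tau/n}\Big)\ge\frac{e^{-t}}{20}\qquad\text{for all }t>0.$$

A constant algorithm with a fair Bernoulli loss has zero information. By the usual binomial estimates, it attains the sampling terms of our bounds. Together with Theorem 5.1, this determines the worst case.

**Corollary 5.1.** *Let $\beta\in(0,1]$, $\tau\in[1,n]$ and $e^{-n}\le\delta\le\delta_0$, where $\delta_0>0$ is a universal constant. Consider all learning problems and $\beta$-uniformly stable algorithms.*

a) *Subject to $I(E;U|\widetilde W)\le\tau$, the supremum of $\mathbb EG^2$ is $\Theta\big((1+\beta^2\tau)/n\big)$.*

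b) *Subject to $J(O_{\rm all})\le\tau$, the supremum of the $(1-\delta)$-quantile of $|G|$ is*
$$\Theta\Big(\sqrt{\log(1/\delta)/n}+\min\{1,\beta\log(1/\delta)\}\sqrt{\tau/n}\Big).$$
*The same holds subject to $J(O_m)\le\tau$, for any $m\ge18n/\delta$.*

Our bounds use joint information, whereas (6) uses one index at a time. For the signed mean, (6) can therefore be smaller. Its terms, however, cannot improve the stability bound on $\mathbb E|G|$.

**Proposition 5.2.** *For every $n$ and $\beta\in(0,1]$, there is a $\beta$-uniformly stable algorithm with $I(X_i;U_i|W,W^i)=0$ for all $i$ and $\mathbb E|G|\ge0.3\beta$.*

The proofs for this section are in Appendix D.

## 6 Extensions

**Evaluated Information.** The proofs of (7) and Theorem 4.2 use the view only through the losses $\ell(W,X_i)$ and $\ell(W^j,X_i)$. The proof of Theorem 4.3 uses only the vectors $\pi^{(r)}$ and the losses $\ell(W(\sigma\pi^{(r)}),X_i)$. Each result therefore holds for any view that determines the relevant numbers. In particular, (7) holds with evaluated CMI in place of $I$.

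**Sample-Conditioned Stability.** The proof of Theorem 4.3 invokes stability only after conditioning on $(E,E',R)$. So $\beta$ may be replaced there by the random quantity
$$\max_{s,i,j}\big|\ell(W(s),X_i)-\ell(W(s^{\oplus j}),X_i)\big|,$$
and no uniform stability is needed.

**Pairwise Information.** Under $\beta$-uniform stability, the $(i,j)$ coefficient in (8) is at most $2\beta^2$ in absolute value and is a function of $(X_i,X_j,W,W^i,W^j)$. Applying Pinsker's inequality to each term gives a two-index counterpart of (6):
$$\mathbb EG^2\le\frac2n+\frac{4\beta^2}{n^2}\sum_{i\ne j}\sqrt{2I(\sigma_i\sigma_j;X_i,X_j,W,W^i,W^j)}.$$

## 7 Related Works and Discussion

**Stability Bounds.** Lemma A.3 is a variant of the inequality of [15], and its proof by counting fixed points is theirs. Pairing mixed differences, as in (8), is the idea behind the second-moment bounds of [7, 2]. Our addition is to express the resulting terms through the hypothesis matrix and bound their sum by information. Theorem 4.2 uses exchangeable pairs in the manner of [4], and its square root parallels the tail bound of [7].

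Scaling an extreme feature by a stable ramp, as we do for Theorem 5.1, is an idea from the lower bound of [5]. We combine it with standard exponential-clock sampling and with randomized response to meet the information budget.

**Information-Theoretic Bounds.** The hypothesis matrix and the product form come from [21]. Single-run bounds through information densities were developed in [12]. Later work sharpens the divergence, the change of measure or the supersample construction [22, 6, 13, 14]. We know of no earlier second-moment or tail bound in which stability enters only as a multiplier of the information term. Proposition 5.2 and the pairwise bound are analogues, for neighboring hypotheses, of results in [11].

**The Cost of a Richer View.** Our views can reveal much more than $W$ alone. If their information has order $n$, our bounds reduce to the stability rates, and an ordinary CMI bound may be better. Example 2 shows that a product bound needs some enrichment of the view.

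## 8 Concluding Remarks

The product of stability and neighboring-hypothesis information governs the size of the generalization error as well as its mean. We obtained the optimal second moment from the original hypothesis matrix, and the optimal tail from an ensemble of retrainings. One gap remains. For tails based on the matrix alone, we do not know whether the factor $\sqrt{\beta t}$ from Theorem 4.2 can be lowered to $\beta t$.

## Appendix A. Auxiliary Lemmas

Throughout, $\sigma'$ is a uniform sign vector independent of everything else. For any view $O$ and any $F\ge0$,
$$\mathbb E\big[e^{-\imath_O}F(O,\sigma)\big]=\mathbb E\sum_{s:P(s|O)>0}2^{-n}F(O,s)\le\mathbb EF(O,\sigma').\tag{9}$$
Define
$$f_i(s)=\ell(W(s),X_i)-\tfrac12,\qquad Y(s)=\sum_is_if_i(s).$$
As functions on the cube, these depend only on $(E,E',R)$ and so are independent of $\sigma$. Note that $|f_i|\le1/2$.

**Lemma A.1.** *Let $H=-2Y(\sigma)/n$. Then $\|G\|_p\le\|H\|_p$ for $p\ge1$, and $\mathbb P(|H-G|>\sqrt{2t/n})\le2e^{-t}$.*

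*Proof.* Write $S(-\sigma)=(Z_i')$ and condition on $(S,R)$. The pairs $(\sigma_i,Z_i')$ are independent. The variable $-2\sigma_if_i(\sigma)$ equals $1-2\ell(W,Z_i)$ if $\sigma_i=1$, and $2\ell(W,Z_i')-1$ otherwise. Thus $H$ is an average of independent variables in $[-1,1]$, with conditional mean $G$. Apply Jensen's and Hoeffding's inequalities. ∎

**Lemma A.2.** *For each $o$, let $\Gamma(o,\cdot)$ be a polynomial of degree at most $d$ on $\{\pm1\}^n$, and a linear form if $d=1$. Suppose $\mathbb E\Gamma(o,\sigma')^2\le A(o)^2$. Put $\Omega=(|\Gamma(O,\sigma)|/A(O))^{2/d}$, with $0/0=0$. Then*

a) $\mathbb E[\Omega|O]\le2e\big(\mathrm{D_{KL}}(P_{\sigma|O}\|P_\sigma)+\log2\big)$;

b) $\|\Omega\|_q\le2e(\|\imath_O^+\|_q+2q)$ *for every integer $q\ge1$.*

*Proof.* Let $\Omega'$ be $\Omega$ with $\sigma'$ in place of $\sigma$. We claim that $\mathbb E[\Omega'^k|O]\le k^k$ for integers $k\ge1$.

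For $d=1$, Khintchine's inequality bounds this moment by $(2k-1)!!\le k^k$. For $d\ge2$, use hypercontractivity [17, Thm. 9.21], which states that $\|\Gamma\|_r\le(r-1)^{d/2}\|\Gamma\|_2$ for $r\ge2$. With $r=2k/d$, and monotonicity of norms if $r<2$, the moment is at most $\max\{1,r-1\}^k\le k^k$.

Since $k^k\le e^kk!$, we get $\mathbb E[e^{\Omega'/(2e)}|O]\le\sum_{k\ge0}2^{-k}=2$. Part a) now follows from the Donsker–Varadhan inequality.

For b), put $\Xi=\Omega/(2e)-\imath_O$. By (9), $\mathbb Ee^\Xi\le2$. Hence $\mathbb P(\Xi>x)\le2e^{-x}$ and $\|\Xi^+\|_q\le(2\,q!)^{1/q}\le2q$. Finally, $\Omega\le2e(\imath_O^++\Xi^+)$. ∎

**Lemma A.3 (after [15]).** *Suppose each of $g_1,\dots,g_k:\{\pm1\}^k\to[-\frac12,\frac12]$ changes by at most $\beta$ when one sign is flipped. For uniform $\sigma$ and $t>0$,*
$$\mathbb P\Big(\Big|\sum_i\sigma_ig_i(\sigma)\Big|>\sqrt{kt}+11k\min\{1,\beta t\}\Big)\le4e^{-t}.$$

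*Proof.* The sum has absolute value at most $k/2$, so assume $t\le k/4$ and $\beta t\le1$. Put $\lambda=\min\{2\sqrt{t/k},\,1/(4e\beta k)\}\le1$.

Let $\theta_1,\dots,\theta_k$ be independent and uniform on $[-1,1]$. Call $s$ *fixed* if $s_i(\theta_i+\lambda g_i(s))>0$ for all $i$. These $k$ conditions are independent, and the $i$th has probability $(1+\lambda s_ig_i(s))/2\ge1/4$. The number $Q$ of fixed vectors therefore satisfies
$$\mathbb EQ=\mathbb E\prod_i(1+\lambda\sigma_ig_i(\sigma)).$$

Suppose $s$ and $s'$ differ in $d\ge1$ coordinates and both are fixed. In each of those coordinates, $\theta_i$ lies between $-\lambda g_i(s)$ and $-\lambda g_i(s')$, an interval of length at most $\lambda\beta d$. So $\mathbb P(s'\text{ fixed}\mid s\text{ fixed})\le(2\lambda\beta d)^d$. Using $\binom kd\le(ek/d)^d$,
$$(\mathbb EQ)^2\le\mathbb EQ^2\le\mathbb EQ\sum_{d\ge0}(2e\lambda\beta k)^d\le2\,\mathbb EQ.$$
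Thus $\mathbb EQ\le2$.

Since $\log(1+u)\ge u-u^2$ for $|u|\le1/2$, we obtain $\mathbb E\exp\big(\lambda\sum_i\sigma_ig_i(\sigma)-\lambda^2k/4\big)\le2$. Outside an event of probability $2e^{-t}$, the sum is therefore at most
$$\lambda k/4+t/\lambda\le\sqrt{kt}+4e\beta kt.$$
Apply the same argument to $-g_i$, and use $4e<11$. ∎

**Lemma A.4 (cf. [20]).** *Let $\mathcal G$ contain at least half of $\{\pm1\}^n$, and let $D$ be the Hamming distance from $\sigma'$ to $\mathcal G$. Then $\mathbb Ee^{D^2/(2n)}\le3$.*

*Proof.* Put $a=\mathbb ED$. McDiarmid's inequality gives $\frac12\le\mathbb P(D=0)\le e^{-2a^2/n}$. For $r\ge a$, it also gives
$$\mathbb P(D\ge r)\le e^{-2(r-a)^2/n}\le2e^{-(2a^2+2(r-a)^2)/n}\le2e^{-r^2/n}.$$
For $0\le r<a$, the last expression is at least one. Hence $\mathbb Ee^{D^2/(2n)}\le1+\int_1^\infty2u^{-2}\,du=3$. ∎

## Appendix B. Proof for Section 3

*Proof of Proposition 3.1.* For each $z$, let $B_z=\bigcup_{v\in\mathcal V}[\ell(v,z)-\beta,\ell(v,z)+\beta]$. Write $\ell=\ell_1+\ell_2$, where $\ell_1(w,z)$ is the length of $[0,\ell(w,z)]\cap B_z$ and $\ell_2(w,z)$ is the length of $[0,\ell(w,z)]\setminus B_z$.

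The loss $\ell_1$ takes values in $[0,2\beta|\mathcal V|]$. By Pinsker's inequality, its expected generalization error is at most $\frac{\beta|\mathcal V|}n\sum_i\sqrt{2I(W;Z_i)}$ in absolute value.

If $W\in\mathcal V$, the interval between $\ell(W,z)$ and $\ell(W^i,z)$ lies in $B_z$. So $|\ell_2(W^i,z)-\ell_2(W,z)|\le\beta\mathbf 1\{W\notin\mathcal V\}$. The expected generalization error of $\ell_2$ equals $\frac1n\sum_i\mathbb E[\ell_2(W^i,Z_i)-\ell_2(W,Z_i)]$. It is therefore at most $\beta\,\mathbb P(W\notin\mathcal V)$ in absolute value. ∎

## Appendix C. Proofs for Section 4

Let $\partial_jg(s)=s_j(g(s)-g(s^{\oplus j}))/2$, which does not depend on $s_j$. Write $f_i=a_i+s_ib_i$, where
$$a_i(s)=\tfrac12\big(f_i(s)+f_i(s^{\oplus i})\big),\qquad b_i=\partial_if_i.$$
Neither $a_i$ nor $b_i$ depends on $s_i$. When the argument is omitted, it is $\sigma$. Then
$$Y=\sum_i\sigma_ia_i+\sum_ib_i,\qquad D_{ij}=2\sigma_j\partial_jf_i,\qquad a_i^2+b_i^2\le\tfrac14.\tag{10}$$
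The numbers $f_i(\sigma)$, $a_i(\sigma)$ and $D_{ij}$ are functions of $O_{\rm mat}$.

### C.1 Proof of Theorem 4.1

By (10),
$$Y^2\le2\Big(\sum_i\sigma_ia_i\Big)^2+2\Big(\sum_ib_i\Big)^2\le\frac n2+2\sum_{i\ne j}\big(\sigma_i\sigma_ja_ia_j+b_ib_j\big),$$
and $b_ib_j=\frac14\sigma_i\sigma_jD_{ii}D_{jj}$.

Fix $i\ne j$, and let $\mathbb E_{ij}$ average over $\sigma_i,\sigma_j$ with $(E,E',R)$ and the other signs fixed. Then $a_i$ is an affine function of $\sigma_j$ alone, and $a_j$ is an affine function of $\sigma_i$ alone. Thus
$$\mathbb E_{ij}[\sigma_i\sigma_ja_ia_j]=\partial_ja_i\,\partial_ia_j.$$
Also $\partial_jf_i=\partial_ja_i+\sigma_i\partial_jb_i$ and $\partial_if_j=\partial_ia_j+\sigma_j\partial_ib_j$. None of the four derivatives on the right depends on $\sigma_i$ or $\sigma_j$. Therefore
$$\partial_ja_i\,\partial_ia_j=\mathbb E_{ij}[\partial_jf_i\,\partial_if_j]=\tfrac14\mathbb E_{ij}[\sigma_i\sigma_jD_{ij}D_{ji}].$$
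Lemma A.1 gives $\mathbb EG^2\le4\mathbb EY^2/n^2$, and (8) follows.

Put $M_{ij}=D_{ij}D_{ji}+D_{ii}D_{jj}$ and $\Gamma(O_{\rm mat},u)=\sum_{i\ne j}u_iu_jM_{ij}$. The matrix $M$ is symmetric and $|M_{ij}|\le2\Delta_i\Delta_j$. Hence
$$\mathbb E[\Gamma(O_{\rm mat},\sigma')^2\mid O_{\rm mat}]=2\sum_{i\ne j}M_{ij}^2\le8n^2\bar\Delta^4.$$
Lemma A.2a with $d=2$ gives
$$\mathbb E[\Gamma(O_{\rm mat},\sigma)\mid O_{\rm mat}]\le4\sqrt2\,e\,n\bar\Delta^2\big(\mathrm{D_{KL}}(P_{\sigma|E,\widetilde W}\|P_\sigma)+\log2\big).$$
Since $\sigma$ is independent of $\widetilde W$, the conditional mean of this divergence given $\widetilde W$ is $I^{\widetilde W}(E;U)$. Substitute into (8) and use $8\sqrt2e<31$. ∎

### C.2 Proof of Theorem 4.2

As $|G|\le1$, assume $p\le n$. Put
$$y=\|Y\|_p,\qquad\kappa=\min\{1,\beta p\},\qquad x=2e\big(\|\imath^+_{O_{\rm mat}}\|_{p/2}+p\big).$$
It suffices to prove
$$y^2\le2np+16\kappa nx,\tag{11}$$
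because $\|G\|_p\le2y/n$ and $8+128e<19^2$.

For constant $A$, Lemma A.2b with $q=p/2$ says that
$$\|\Gamma(O_{\rm mat},\sigma)\|_{p/d}\le Ax^{d/2}.\tag{12}$$
Applied to the linear form with coefficients $f_i(\sigma)$, this gives $y\le\sqrt{nx}/2$. So (11) holds if $\beta p\ge1$. It also holds if $y\le p$. Assume from now on that $\beta p<1$ and $y>p$.

Let $\phi(u)=u^{p-1}$, $Y^j=Y(\sigma^{\oplus j})$ and $V_j=\sum_{i\ne j}\sigma_iD_{ij}$. Then $Y-V_j=Y^j+2\sigma_ja_j$. Flipping $\sigma_j$ shows that $\mathbb E[\sigma_ja_j\phi(Y)]=-\mathbb E[\sigma_ja_j\phi(Y^j)]$. Expanding $y^p=\mathbb E[Y\phi(Y)]$ by (10), we obtain
$$\begin{aligned}y^p={}&\mathbb E\Big[\phi(Y)\sum_jb_j\Big]+\frac12\sum_j\mathbb E\big[\sigma_ja_j\big(\phi(Y^j+2\sigma_ja_j)-\phi(Y^j)\big)\big]\\&+\frac12\sum_j\mathbb E\big[\sigma_ja_j\big(\phi(Y)-\phi(Y-V_j)\big)\big].\end{aligned}$$

*First term.* We have $\sum_jb_j=\frac12\sum_j\sigma_jD_{jj}$. By Hölder's inequality and (12), the term is at most $\frac12\beta\sqrt{nx}\,y^{p-1}$.

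*Second term.* We have $|2a_j|\le1$, and $Y^j$ has the law of $Y$. By the mean value theorem and $y>p$, the term is at most
$$\tfrac n4(p-1)(y+1)^{p-2}\le\tfrac e4np\,y^{p-2}\le np\,y^{p-2}.$$

*Third term.* Put $\Gamma_k=\sum_j\sigma_ja_jV_j^k$. By the binomial theorem and Hölder's inequality, the term is at most
$$\frac12\sum_{k=1}^{p-1}\binom{p-1}ky^{p-1-k}\|\Gamma_k\|_{p/(k+1)}.$$
Fix the view, so that $a_j$ and $D_{ij}$ are constants. Then $\Gamma_k$ is the value at $u=\sigma$ of the polynomial $\sum_ju_ja_j(\sum_{i\ne j}u_iD_{ij})^k$. In the multilinear expansion of its $j$th summand, every monomial contains $u_j$ and has degree at most $k+1$. Each monomial thus occurs in at most $k+1$ summands.

By Parseval's identity and the Cauchy–Schwarz and Khintchine inequalities, the mean square of this polynomial under uniform $u$ is at most
$$(k+1)\,n\,(2k-1)!!\,(n\beta^2)^k\le n(k!)^2(4n\beta^2)^k.$$
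So (12) with $d=k+1$ gives $\|\Gamma_k\|_{p/(k+1)}\le k!\sqrt{nx}\,(2\beta\sqrt{nx})^k$.

*Conclusion.* Put $\rho=2p\beta\sqrt{nx}/y$. Add the three bounds, use $\binom{p-1}kk!\le p^k$, and divide by $y^{p-1}$:
$$y\le\frac{\rho y}{4p}+\frac{np}y+\frac{\sqrt{nx}}2\sum_{k=1}^{p-1}\rho^k.$$
If $\rho>1/2$, then $y^2<16(\beta p)^2nx\le16\beta p\,nx$. If $\rho\le1/2$, the first term is at most $y/2$ and the sum is at most $2\rho$. This gives $y^2\le2np+4\beta p\,nx$. In both cases (11) holds. ∎

### C.3 Proof of Theorem 4.3

Put $\sigma^{(r)}=\sigma\pi^{(r)}$, $a=\sqrt{nt/2}$ and $\kappa=\min\{1,\beta t\}$. Given $(E,E',R)$, the vectors $\sigma^{(1)}=\sigma,\sigma^{(2)},\dots,\sigma^{(m)}$ are independent and uniform. For $K\subseteq[n]$, let $Y_K(s)=\sum_{i\in K}s_if_i(s)$.

*Step 1: $\sigma$ is close to a good vector.* Let $\mathcal G$ be the set of $u\in\{\pm1\}^n$ for which
$$\#\Big\{r\le m:\Big|\sum_iu_i\pi_i^{(r)}f_i(\sigma^{(r)})\Big|>a\Big\}\le4me^{-t}.$$
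This set is a function of $O_m$. For uniform $u$, Hoeffding's inequality bounds the mean of the count by $2me^{-t}$. By Markov's inequality, $\mathcal G$ contains at least half of the cube.

Let $D$ be the Hamming distance from $\sigma$ to $\mathcal G$. Lemma A.4 and (9) give $\mathbb E\exp\big(D^2/(2n)-\imath_{O_m}\big)\le3$. So, except with probability $3e^{-t}$,
$$D\le\sqrt{2n(\imath^+_{O_m}+t)}.\tag{13}$$

*Step 2: a symmetric choice of coordinates.* Flipping $\sigma$ on $K$ produces an element of $\mathcal G$ exactly when
$$\#\big\{r\le m:|Y(\sigma^{(r)})-2Y_K(\sigma^{(r)})|>a\big\}\le4me^{-t}.\tag{14}$$
Let $K^*$ be a smallest set satisfying (14), with ties broken by a fixed order. Then $|K^*|=D$.

Given $(E,E',R)$, condition (14) is invariant under permutations of $\sigma^{(1)},\dots,\sigma^{(m)}$, and hence so is $K^*$. All the pairs $(\sigma^{(r)},K^*)$ therefore have the same conditional law. Taking expectations in (14) with $K=K^*$ shows that, except with probability $4e^{-t}$,
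$$|Y(\sigma)-2Y_{K^*}(\sigma)|\le a.\tag{15}$$

*Step 3: stability on the chosen coordinates.* Condition on $(E,E',R)$. For each fixed $K$, let
$$C_K=\#\big\{r\le m:|Y_K(\sigma^{(r)})|>\sqrt{nt}+11\kappa|K|\big\}.$$
Apply Lemma A.3 with the signs outside $K$ held fixed. It shows that $C_K$ is binomial with success probability at most $4e^{-t}$. Thus $\mathbb Ee^{C_K}\le\exp(4(e-1)me^{-t})$. Since $n\le me^{-t}$,
$$\mathbb EC_{K^*}\le\log\sum_K\mathbb Ee^{C_K}\le n\log2+4(e-1)me^{-t}\le8me^{-t}.$$
By the symmetry in Step 2, the index $r=1$ is counted in $C_{K^*}$ with probability $\mathbb EC_{K^*}/m$. So, except with probability $8e^{-t}$,
$$|Y_{K^*}(\sigma)|\le\sqrt{nt}+11\kappa D.\tag{16}$$

*Step 4: combining the estimates.* Inequalities (13), (15), (16) and the deviation bound of Lemma A.1 hold together with probability at least $1-17e^{-t}$. On that event,
$$|G|\le\sqrt{\frac{2t}n}+\frac2n\big(a+2\sqrt{nt}+22\kappa D\big)\le(4+2\sqrt2)\sqrt{\frac tn}+44\sqrt2\,\kappa\sqrt{\frac{\imath^+_{O_m}+t}n}.$$
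The two constants are below $7$ and $63$. ∎

## Appendix D. Proofs for Section 5

### D.1 Proof of Proposition 5.1

For every $\pi$,
$$T_z(S(\sigma\pi))=T_z(S)\prod_{i:\pi_i=-1}(-1)^{\mathbf 1\{X_i=z\}+\mathbf 1\{X_i'=z\}}.$$
So $O_{\rm all}$ is a function of $O=(E,E',R_0,T(S))$, and it suffices to bound $J(O)$.

Condition on $(E,E',R_0)$. Let $\mathcal Q$ be the set of values occurring in $E$ or $E'$, so $|\mathcal Q|\le2n$. The entries of $T=T(S)$ outside $\mathcal Q$ are independent of $(\sigma,T_{\mathcal Q})$. Given $\sigma=s$, the density of $T_{\mathcal Q}$ with respect to the uniform law is
$$q_s(x)=\prod_{z\in\mathcal Q}\big(1+\varepsilon x_z\chi_z(S(s))\big).$$
With $\bar q=2^{-n}\sum_sq_s$, Bayes' rule gives $e^{\imath_O}=q_\sigma(T_{\mathcal Q})/\bar q(T_{\mathcal Q})$.

We have $\mathbb Eq_\sigma(T_{\mathcal Q})=(1+\varepsilon^2)^{|\mathcal Q|}$ and $\mathbb E[1/\bar q(T_{\mathcal Q})]=1$. By the Cauchy–Schwarz inequality, $\mathbb Ee^{\imath_O/2}\le(1+\varepsilon^2)^n\le e^{n\varepsilon^2}$. ∎

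### D.2 Proof of Theorem 5.1

*Construction.* Take Example 3 with $N=2n^2$ and $\varepsilon=\sqrt{\tau/(2n)}$. Let $R_0=(\Theta_c)_{c\in\{\pm1\}^N}$ consist of independent standard exponential variables. Give each $c$ the score $\langle c,T(S)\rangle-\log\Theta_c$.

Let $\hat c$ have the highest score, with ties broken by a fixed order. Let $h\ge0$ be its margin over the runner-up. Define
$$\rho=\min\{1,\beta h/4\},\qquad W_z=\frac{1+\rho\,\hat c_z}2,\qquad\ell(w,z)=w_z.$$
Proposition 5.1 gives $J(O_{\rm all})\le\tau$.

*Stability.* Replacing one point changes at most two entries of $T(S)$. Each score moves by at most $4$, so each difference of scores moves by at most $8$.

If the winner stays the same, $h$ moves by at most $8$, and $W_z$ moves by at most $\beta$. If the winner changes, the score difference between the two winners passes from at least $h$ to at most $-h'$, where $h'$ is the new margin. Then $h+h'\le8$, and $W_z$ moves by at most $\beta(h+h')/8\le\beta$.

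*Law of the winner and the margin.* Condition on $(S,\xi)$. The times $\Theta_ce^{-\langle c,T\rangle}$ are independent exponential variables with rates $r_c=e^{\langle c,T\rangle}$, and $\hat c$ has the smallest time. Thus $\mathbb P(\hat c=c)=r_c/r$, where $r=\sum_cr_c$. The signs $\hat c_z$ are therefore independent with means $T_z\tanh1$.

Given also $\hat c=c$, the smallest time is exponential with rate $r$. The further wait until the second time is an independent exponential variable with rate $r-r_c$. The ratio of the second time to the first is $e^h$, so
$$\mathbb P(h>t\mid S,\xi,\hat c=c)=\frac r{r+(r-r_c)(e^t-1)}\ge e^{-t}.\tag{17}$$

*The error.* We have $G=\rho\Lambda/2$, where
$$\Lambda=\frac1N\sum_z\hat c_z-\frac1n\sum_i\hat c_{Z_i}.$$
The sample points are distinct with probability at least $1-n^2/(2N)=3/4$. Given such a sample, and averaging over $\xi$, the signs $\hat c_z$ are independent with means $\eta\chi_z(S)$, where $\eta=\varepsilon\tanh1$. Hence
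$$\mathbb E[\Lambda|S]=2\eta\Big(1-\frac nN\Big)\ge\eta,\qquad\operatorname{Var}(\Lambda|S)\le\frac1n-\frac1N\le\frac1n.$$
Since $n\eta^2\ge0.29\tau\ge0.29$, Cantelli's inequality gives
$$\mathbb P(\Lambda\ge\eta/2\mid S)\ge\frac{n\eta^2/4}{1+n\eta^2/4}\ge\frac1{15}.$$
Thus $\mathbb P(\Lambda\ge\eta/2)\ge1/20$.

By (17), the events $\Lambda\ge\eta/2$ and $h>t$ hold together with probability at least $e^{-t}/20$. On their intersection,
$$G\ge\frac\eta{16}\min\{1,\beta t\}\ge\frac1{30}\min\{1,\beta t\}\sqrt{\tau/n}.\qquad∎$$

### D.3 Proof of Proposition 5.2

Let $Z_i=(x_i,y_i)$ be uniform on $[n]\times\{\pm1\}$, and let $R=(\zeta,\xi_1,\dots,\xi_n)$ consist of independent uniform signs. Let $v_x$ be the label of the first training point with input $x$, or $\xi_x$ if there is none. Put $W=\zeta v$ and $\ell(w,(x,y))=(1+\beta w_xy)/2$. The loss has range $\beta$, so the algorithm is $\beta$-uniformly stable.

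The population risk is $1/2$, so $-\zeta G=\frac\beta{2n}\sum_iv_{x_i}y_i$. The first point with a given input contributes $1$ to this sum, and every other point contributes $0$ in expectation. The expected number of distinct inputs is at least $(1-1/e)n$. Hence
$$\mathbb E|G|\ge\tfrac\beta2(1-1/e)\ge0.3\beta.$$

Now fix $i$, and condition on $\sigma$ and $X_i=(x,y)$. For $x'\ne x$, negate $\xi_{x'}$ and the labels of all points of $E$ and $E'$ with input $x'$. This preserves the conditional law and negates entry $x'$ of both $W$ and $W^i$. Negating $\zeta$ also preserves the conditional law, and it negates all entries of both.

These operations generate every sign pattern and leave the coordinatewise product $WW^i$ unchanged. So $W$ is uniform given $(\sigma,X_i,WW^i)$. Moreover, $(X_i,WW^i)$ is unchanged when $\sigma_i$ is flipped, and is therefore independent of $\sigma_i$. It follows that $(X_i,W,W^i)$ is independent of $\sigma_i$, which gives $I(X_i;U_i|W,W^i)=0$. ∎
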